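\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\err}{err}

\title{Optimal encoders for learning the solution mapping of the Poisson equation on varying star domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we determine how many features are needed to learn the solution mapping of the Poisson equation on varying star domains. Xiao, Jin and Tang proved convergence, without a rate, of two deformation-based methods (D2D and D2E) on smooth planar star domains. We treat every dimension $d\geq2$ and boundaries of class $C^s$ for every $s\geq1$, where $s=1$ means Lipschitz. With $n$ features of the domain, the best possible worst-case $L^2$ error has exact order $n^{-\gamma/(d-1)}$, with no logarithmic factors. (1) For D2D, $\gamma=s$, and no continuous encoder improves on radial samples. (2) For D2E with radial samples, again $\gamma=s$. (3) For D2E with additive encoders, such as linear measurements of the radius or moments of the domain, $\gamma=\min\{2s-1,s+1/2\}$. (4) For D2E with general continuous encoders, $\gamma=s+1/2$, which is attained by an explicit multiscale encoder. We also find the optimal dependence on the number of source features, and prove that the solution mapping is locally Lipschitz on star domains with no boundary regularity.
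\end{abstract}

\section{Introduction}

Neural operators such as DeepONet \cite{deeponet} and MIONet \cite{mionet} learn the mapping from the data of a partial differential equation (PDE) to its solution. In design problems the domain is part of the data. Geo-FNO \cite{geofno} and DIMON \cite{dimon} handle this by deforming all domains to one reference domain. Xiao, Jin and Tang \cite{XJT} built an approximation theory for this strategy. They distinguished the D2D subframework, which predicts the solution pulled back to the reference domain, from the D2E subframework, which predicts it in physical coordinates. Their Theorems 1, 4 and 5 show that both converge for the Poisson equation on smooth planar star domains, when the domain is encoded by sufficiently many samples of its radius. They also argued, from regularity considerations and experiments, that D2E is preferable.

This theory does not say how many features are necessary, whether radial samples are a good choice, or whether D2E can converge faster than D2D. Later work gives several upper bounds. Harbrecht and Schwab \cite{HS} derive expression rates from shape holomorphy for affinely parametrized deformations whose modes are summable in $C^1$. Their shape encoder is linear, and they remark that nonlinear encoders could have a quantitative advantage. Zhu and Jin \cite{ZJ} extend the approximation theorem to general geometric states and prove reconstruction rates for cosine coefficients of signed distance functions. Xiao, Li, Huang and Wu \cite{XLHW} estimate the reconstruction error of grid encodings of the domain. Minimal latent dimensions for parametric PDEs are studied in \cite{FMZ,YLWD}, building on the continuous nonlinear widths of \cite{DHM}. To our knowledge, matching upper and lower bounds for encoding a Lipschitz or H\"older class of domains, with the error measured in the solution, have not been obtained before. We prove such bounds here.

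\textbf{Contributions.} Our results strengthen the convergence theorem of \cite{XJT} in the following ways.
\begin{itemize}
\item Continuity on compact sets, for smooth planar domains, is replaced by a Lipschitz estimate in every dimension with no assumption on the regularity of the boundary (Theorem \ref{thm:lip}).
\item Qualitative approximation is replaced by the exact order of the optimal error, for both subframeworks and three classes of encoders (Theorem \ref{thm:main}).
\item The optimal D2E rate is strictly faster than the optimal D2D rate. For planar Lipschitz domains the rates are $n^{-3/2}$ and $n^{-1}$.
\item Linear, and more generally additive, encoders attain the optimal D2E rate if and only if $s\geq3/2$. In that range it suffices to replace the samples of the radius by cell averages.
\end{itemize}

Several ideas are borrowed. Our stability estimate is a dilation version of the variational translation method of Savar\'e \cite{Sav} and Savar\'e and Schimperna \cite{SS}, who proved domain perturbation estimates under a uniform Lipschitz condition. For eigenvalues of starlike domains, see Cox and Ross \cite{CR}. The multiscale encoder is motivated by hierarchical compression of Green's functions \cite{BH,SO}. The use of the Borsuk--Ulam theorem follows \cite{DHM}. The obstruction for additive encoders is the $H^{1/2}$ term in the second variation of the torsional rigidity, which is familiar from \cite{BDV}.

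Section \ref{sec:setup} fixes the setting, and Section \ref{sec:results} states the theorems. In Section \ref{sec:encoders} we construct the optimal encoders, and Section \ref{sec:conclusions} concludes. The longer proofs are collected in the appendices.

\section{Problem setup}\label{sec:setup}

We study the weak solution of
\begin{equation}\label{eq:poisson}
\begin{cases}
-\Delta u=f&\text{in }\Omega,\\
u=0&\text{on }\partial\Omega.
\end{cases}
\end{equation}
Fix $d\geq2$ and $0<r<1<R$. Let $B_t$ be the open ball of radius $t$ about the origin of $\R^d$, and put $\Omega_0=B_1$, $S=\partial B_1$ and $V=[-R,R]^d$. Functions on subsets of $\R^d$ are extended by zero. The symbols $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ refer to $L^2(\R^d)$, and $\norm{\cdot}$ also denotes the operator norm.

\textbf{Domains.} Let $U$ consist of the open sets
\[
\Omega=\{te: e\in S,\ 0\leq t<b_\Omega(e)\},
\]
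where the radius $b_\Omega:S\to[r,R]$ is lower semicontinuous. Slits, cusps and fractal boundaries are allowed. Following \cite{XJT}, we set
\[
d_U(\Omega,\Omega')=\sup_S|b_\Omega-b_{\Omega'}|,\qquad \D[\Omega](x)=b_\Omega(x/|x|)\,x,
\]
and equip $X=\bigsqcup_{\Omega\in U}L^2(\Omega)$ with the metric
\[
d_X(f_\Omega,g_{\Omega'})=d_U(\Omega,\Omega')+\norm{f_\Omega\circ\D[\Omega]-g_{\Omega'}\circ\D[\Omega']}_{L^2(\Omega_0)}.
\]
The solution mapping of \eqref{eq:poisson} is denoted by $\mathcal H:X\to X$.

For $s>0$ we write $C^s=C^{l,\alpha}$, where $s=l+\alpha$, $l$ is an integer and $0<\alpha\leq1$. Given $s\geq1$ and $L>0$, define
\[
U^s=\{\Omega\in U:\norm{b_\Omega-1}_{C^s(S)}\leq L\}.
\]
This set is compact in $d_U$, and no smallness of $L$ is required. For $\Omega\in U^s$, the mapping $\D[\Omega]$ is bi-Lipschitz on $\R^d$ with uniform constants.

\textbf{Sources.} For $k>0$, let $\mathcal F^k$ be the unit ball of $C^k(V)$. Let $\mathcal F^0$ be the set of Borel functions on $V$ bounded by one in absolute value. Up to scaling, $\mathcal F^0$ contains the zero extension of every bounded Borel source.

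\textbf{Green's operators.} For $\lambda\geq0$ and $f\in L^2(\R^d)$, let $u=G_\Omega^\lambda f\in H_0^1(\Omega)$ solve $(-\Delta+\lambda)u=f$ in $\Omega$, and put $G_\Omega=G^0_\Omega$. These operators are self-adjoint. Expansion in Dirichlet eigenfunctions gives
\begin{equation}\label{eq:energy}
\norm{\nabla u}\leq(\lambda+\mu_1)^{-1/2}\norm f,\qquad \norm{\Delta u}_{L^2(\Omega)}\leq\norm f,
\end{equation}
where $\mu_1>0$ is the first eigenvalue of $B_R$. Throughout, the positive constants $c,C$ depend only on $d,r,R,s,L,k$, and $\asymp$ means equality up to such constants.

\section{A quantitative deformation-based framework}\label{sec:results}

\subsection{Continuity on general star domains}

\begin{theorem}[Lipschitz continuity of the solution mapping]\label{thm:lip}
There is $C=C(d,r,R)$ such that, for all $\Omega,\Omega'\in U$ and $\lambda\geq0$,
\begin{equation}\label{eq:lip}
\norm{G_\Omega^\lambda-G_{\Omega'}^\lambda}\leq C(1+\lambda)^{-1/2}d_U(\Omega,\Omega'),
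\end{equation}
and, for all $f_\Omega,g_{\Omega'}\in X$,
\begin{equation}\label{eq:lipX}
d_X(\mathcal H(f_\Omega),\mathcal H(g_{\Omega'}))\leq C(1+\norm{f_\Omega})\,d_X(f_\Omega,g_{\Omega'}).
\end{equation}
\end{theorem}

In \cite{XJT} the centres of the domains may move, and their distance is added to $d_U$. Since the pulled-back problem is invariant under translations, \eqref{eq:lipX} remains true in that setting. On a compact set of inputs the radii are bounded above and away from zero, so Theorem \ref{thm:lip} contains \cite[Theorem 5]{XJT}.

The same argument controls the solution in the layer $\Lambda_\delta(\Omega)=\{x:\dist(x,\partial\Omega)<\delta\}$.

\begin{lemma}\label{lem:layer}
For $\Omega\in U^s$, $\lambda\geq0$, $u=G_\Omega^\lambda f$ and every $\delta>0$,
\[
\delta^{-2}\norm u_{L^2(\Lambda_\delta(\Omega))}^2+\norm{\nabla u}_{L^2(\Lambda_\delta(\Omega))}^2\leq C\delta\,\norm f\,\norm{\nabla u}.
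\]
\end{lemma}
\begin{proof}
Both statements are proved in Appendix \ref{app:lip}.
\end{proof}

\subsection{Optimal rates for D2D and D2E}

\begin{definition}[classes of encoders]
A \emph{continuous encoder} is a continuous mapping $\phi:U^s\to\R^n$. It is \emph{additive} if
\[
\phi(\Omega\cup\Omega')+\phi(\Omega\cap\Omega')=\phi(\Omega)+\phi(\Omega')
\]
whenever all four domains belong to $U^s$. It is a \emph{sampling encoder} if $\phi(\Omega)=(b_\Omega(e_1),\dots,b_\Omega(e_n))$ for fixed $e_i\in S$.
\end{definition}

The encoders of \cite{XJT} are sampling encoders, and these are additive. Other additive features are bounded linear functionals of $b_\Omega\in C(S)$, moments $\int_\Omega\varphi$ with $\varphi\in L^1$, and, when $s>1$, integrals over $\partial\Omega$ of continuous functions of the position and the normal. The integrands may be learned in advance.

\begin{definition}[optimal errors]
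For one of these three classes $\mathcal A$ and integers $n,m\geq1$, let
\begin{align*}
\err^{\rm D2D}_{\mathcal A}(n,m)&=\inf\ \sup_{\Omega\in U^s,\,f\in\mathcal F^k}\norm{(G_\Omega f)\circ\D[\Omega]-\Psi(\phi^1(\Omega),\phi^2(f))}_{L^2(\Omega_0)},\\
\err^{\rm D2E}_{\mathcal A}(n,m)&=\inf\ \sup_{\Omega\in U^s,\,f\in\mathcal F^k}\norm{G_\Omega f-\Psi(\phi^1(\Omega),\phi^2(f))}_{L^2(\Omega)}.
\end{align*}
The infima run over $\phi^1:U^s\to\R^n$ in $\mathcal A$, over $\phi^2:\mathcal F^k\to\R^m$ continuous in the supremum norm, and over all mappings $\Psi$ from $\R^{n+m}$ to $L^2(\Omega_0)$ or $L^2(V)$, respectively.
\end{definition}

The two norms are those of the training losses in \cite{XJT}.

\begin{theorem}[sharp approximation theorem]\label{thm:main}
Let $d\geq2$, $s\geq1$ and $k\geq0$. In each of the six cases,
\begin{equation}\label{eq:main}
\err(n,m)\asymp n^{-\gamma/(d-1)}+m^{-(k+2)/d},
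\end{equation}
where $\gamma$ is given by the following table.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\upshape
\begin{tabular}{|c|c|c|c|}
\hline
&Sampling&Additive&Continuous\\ \hline
D2D&$s$&$s$&$s$\\ \hline
D2E&$s$&$\min\{2s-1,\ s+\frac12\}$&$s+\frac12$\\ \hline
\end{tabular}
\end{center}
The upper bounds are attained with a linear $\phi^2$ and a model of MIONet form
\begin{equation}\label{eq:mionet}
\sum_{j=1}^p g_j^1(\phi^1(\Omega))\,g_j^2(\phi^2(f))\,u_j,
\end{equation}
with $g_j^1$ continuous and $g_j^2$ linear. For D2E they hold even in $L^2(V)$. The lower bounds in $n$ hold already for the single source $f\equiv1$ and smooth domains symmetric about the origin.
\end{theorem}
\begin{proof}
The upper bounds are obtained in Section \ref{sec:encoders} and the lower bounds in Appendix \ref{app:lower}.
\end{proof}

For example, if $d=2$ and $s=5/4$, the three D2E rates are $n^{-5/4}$, $n^{-3/2}$ and $n^{-7/4}$. Since $\Psi$ is arbitrary, the lower bounds apply to networks of every size and architecture.

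\begin{remark}
We read the source in physical coordinates, whereas \cite{XJT} encodes its pull-back and places the centre at the centroid. The lower bounds in $n$ apply under those conventions too: the pull-back of $f\equiv1$ is the same for all domains, and a symmetric domain has its centroid at the origin.
\end{remark}

\section{Optimal discretizations}\label{sec:encoders}

Let $h=2^{-J}$ with $J\geq0$ an integer. Partition $S$ into at most $Ch^{1-d}$ connected cells $S_i$ of positive measure and diameter at most $h$, for instance by projecting a grid on the surface of a cube. Choose $e_i\in S_i$. For each encoder below, we bound the distance between the Green's operators of two domains with the same code.

\subsection{Radial samples}

Put $\phi_h^{\rm pt}(\Omega)=(b_\Omega(e_i))_i$. We need a standard estimate for functions with many zeros, cf.\ \cite{NWW}.

\begin{lemma}\label{lem:zeros}
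If $\Omega,\Omega'\in U^s$ and $b_\Omega-b_{\Omega'}$ has a zero in every cell, then $d_U(\Omega,\Omega')\leq Ch^s$.
\end{lemma}
\begin{proof}
We may assume that $h$ is small. In a chart about any point of $S$, take a ball of radius $Mh$. On this ball, $b_\Omega-b_{\Omega'}$ is within $C(Mh)^s$ of a Taylor polynomial $P$ of degree less than $s$. Every point of the ball is within $Ch$ of a zero lying in the ball. Markov's inequality gives $\sup|P|\leq C(Mh)^s+CM^{-1}\sup|P|$, and it suffices to fix $M$ large.
\end{proof}

\subsection{Cell averages}

The encoder $\phi_h^{\rm av}(\Omega)=(|S_i|^{-1}\int_{S_i}b_\Omega)_i$ is additive. It gains a power of $h$ over \eqref{eq:lip}.

\begin{lemma}\label{lem:av}
Let $\sigma=\min\{s-1,1/2\}$. If $\Omega,\Omega'\in U^s$ and $\phi_h^{\rm av}(\Omega)=\phi_h^{\rm av}(\Omega')$, then
\[
\norm{G_\Omega-G_{\Omega'}}\leq Ch^\sigma d_U(\Omega,\Omega').
\]
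\end{lemma}
\begin{proof}
See Appendix \ref{app:av}.
\end{proof}

\subsection{A multiscale encoder}\label{sec:ms}

For $s<3/2$, oscillations of the boundary below the scale $h$ have an effect that averages do not capture. We record this effect through local averages of Green's functions near the boundary.

\textbf{Coarse deformation.} Let $L'$ be a common Lipschitz constant of the radii in $U^s$, and put
\[
b^*(e)=\min\Big\{R,\ \min_i\big(b_\Omega(e_i)+L'|e-e_i|\big)\Big\},\qquad \D^*(x)=b^*(x/|x|)\,x.
\]
The function $b^*$ is $L'$-Lipschitz, depends continuously on $\phi_h^{\rm pt}(\Omega)$, and satisfies $b_\Omega\leq b^*\leq b_\Omega+2L'h$. Let $L_1$ be a uniform bound for the Lipschitz constants of $\D^*$ and its inverse. Set $C_0=4+2L'$ and $C_1=L_1(4+4L')$.

\textbf{Scales.} With $\eta=1/(6d)$, define for $0\leq j\leq J$
\[
\ell_j=2^jh,\qquad\lambda_j=\ell_j^{-2},\qquad\rho_j=2^{-\eta j}\ell_j,\qquad w_j=2^{\eta j}\ell_j.
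\]
Divide $\R^d$ into a grid of cubes of side $\rho_j$. Let $\mathcal I_j$ be the set of pairs $(Q,Q')$ of such cubes with
\[
\dist(Q,S)\leq C_1\ell_j,\qquad\dist(Q',S)\leq C_1\ell_j,\qquad\dist(Q,Q')\leq C_1w_j.
\]
This set does not depend on $\Omega$.

\textbf{Features.} Fix a real even $\chi\in C_c^\infty(B_1)$ with $\chi(0)=1$, and let $G_\Omega^\lambda(x,y)\geq0$ be the kernel of $G_\Omega^\lambda$. The code $\phi_h^{\rm ms}(\Omega)$ consists of $\phi_h^{\rm pt}(\Omega)$ and the numbers
\begin{equation}\label{eq:features}
\int_{\D^*(Q)}\int_{\D^*(Q')}G_\Omega^{\lambda_j}(x,y)\,\chi\Big(\frac{x-y}{w_j}\Big)\,dy\,dx,\qquad (Q,Q')\in\mathcal I_j,\quad0\leq j\leq J.
\end{equation}
Their number has the same order as the number of samples, because
\[
\sum_{j=0}^J\#\mathcal I_j\leq C\sum_{j=0}^J\frac{\ell_j}{\rho_j^d}\Big(\frac{w_j}{\rho_j}\Big)^d=Ch^{1-d}\sum_{j=0}^J2^{-(d-3/2)j}\leq Ch^{1-d}.
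\]

\begin{lemma}\label{lem:ms}
The encoder $\phi_h^{\rm ms}$ is continuous. If $\Omega,\Omega'\in U^s$ and $\phi_h^{\rm ms}(\Omega)=\phi_h^{\rm ms}(\Omega')$, then
\[
\norm{G_\Omega-G_{\Omega'}}\leq Ch^{1/2}d_U(\Omega,\Omega').
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:ms}.
\end{proof}

\subsection{The source encoder and the complete model}

Divide $V$ into equal cubes of side $\rho$. Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree at most $\lceil k\rceil+2$, and let $\{\varphi_i\}$ be an orthonormal basis of its range. We use $\phi^2(f)=(\ip f{\varphi_i})_i$, which has at most $C\rho^{-d}$ components.

\begin{lemma}\label{lem:source}
For $\Omega\in U^s$ and $f\in\mathcal F^k$, we have $\norm{G_\Omega(f-\Pi f)}_{L^\infty}\leq C\rho^{k+2}$.
\end{lemma}
\begin{proof}
The function $g=f-\Pi f$ is bounded by $C\rho^k$, and its moments of degree at most two vanish on each cube $Q$. Taylor expansion of the fundamental solution bounds the Newtonian potential of $g1_Q$ by $C\rho^{k+2}(1+\dist(x,Q)/\rho)^{-d-1}$. Near $Q$ this follows by direct integration, using the vanishing mean to rescale the logarithm when $d=2$. Summing over $Q$, the potential $v$ of $g$ satisfies $|v|\leq C\rho^{k+2}$. Now $G_\Omega g-v$ is harmonic in $\Omega$ with boundary values $-v$, and the maximum principle applies.
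\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
We may assume that $n$ and $m$ are large, since the zero model has bounded error. Choose $h\asymp n^{-1/(d-1)}$ and $\rho\asymp m^{-1/d}$ so that the codes have at most $n$ and $m$ components. Let $T_\Omega f=(G_\Omega f)\circ\D[\Omega]$ for D2D, and $T_\Omega=G_\Omega$ for D2E. By \eqref{eq:lip} and the pull-back estimate \eqref{eq:pullback} in Appendix \ref{app:lip}, in both cases
\[
\norm{T_\Omega-T_{\Omega'}}\leq Cd_U(\Omega,\Omega').
\]
Take $\phi^1=\phi_h^{\rm av}$ for additive D2E, $\phi^1=\phi_h^{\rm ms}$ for continuous D2E, and $\phi^1=\phi_h^{\rm pt}$ otherwise. Equal codes force a zero of $b_\Omega-b_{\Omega'}$ in every cell. Lemmas \ref{lem:zeros}--\ref{lem:ms} therefore give
\[
\phi^1(\Omega)=\phi^1(\Omega')\quad\Longrightarrow\quad\norm{T_\Omega-T_{\Omega'}}\leq\delta:=Ch^\gamma.
\]
By compactness of $U^s$, there is $\delta'>0$ such that $|\phi^1(\Omega)-\phi^1(\Omega')|<\delta'$ implies $\norm{T_\Omega-T_{\Omega'}}\leq2\delta$. Cover $\phi^1(U^s)$ by finitely many balls of radius $\delta'$ with centres $\phi^1(\Omega_l)$, $l\geq1$. Choose continuous $\theta_l\geq0$, supported in these balls, whose sum is one on $\phi^1(U^s)$. The model
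\[
\sum_l\theta_l(\phi^1(\Omega))\,T_{\Omega_l}\Pi f=\sum_{l,i}\theta_l(\phi^1(\Omega))\,\ip f{\varphi_i}\,T_{\Omega_l}\varphi_i
\]
has the form \eqref{eq:mionet}. Its distance from $T_\Omega f$ is at most $2\delta\norm f+\norm{T_\Omega(f-\Pi f)}$, which is at most $C(h^\gamma+\rho^{k+2})$ by Lemma \ref{lem:source}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have found the exact order of the error in the deformation-based approximation theorem for the Poisson equation on star domains, in terms of the number of input features. Radial samples are optimal for D2D. In D2E one can gain half an order of smoothness and no more. Cell averages achieve the full gain when $s\geq3/2$, and no additive encoder achieves it when $s<3/2$.

The theorem concerns the dimension of the code. It does not bound the number $p$ of terms in \eqref{eq:mionet}, the number of network weights or the amount of training data. Moreover, computing the features \eqref{eq:features} requires solving elliptic problems. Whether an inexpensive geometric encoder attains the same rate on Lipschitz domains remains open.

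\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:lip} and Lemma \ref{lem:layer}}\label{app:lip}

1. Let $\Omega\in U$, $u=G_\Omega^\lambda f$ and $q(v)=\norm{\nabla v}^2+\lambda\norm v^2$. For $t\geq0$, the function $u_t(x)=u((1+t)x)$ belongs to $H_0^1((1+t)^{-1}\Omega)\subset H_0^1(\Omega)$. Since $d\geq2$, scaling gives $q(u_t)\leq q(u)$. The formula
\begin{equation}\label{eq:ray}
u_t(x)-u(x)=\int_0^t x\cdot\nabla u((1+t')x)\,dt'
\end{equation}
gives $\norm{u_t-u}\leq Rt\norm{\nabla u}$. Testing the equation with $u_t-u$, we obtain
\begin{equation}\label{eq:dilation}
q(u_t-u)=q(u_t)-q(u)-2\ip f{u_t-u}\leq2Rt\,\norm f\,\norm{\nabla u}.
\end{equation}

2. Take $t=d_U(\Omega,\Omega')/r$, so that $(1+t)^{-1}\Omega\subset\Omega'$. By the variational principle on $\Omega'$,
\[
\ip{G_{\Omega'}^\lambda f}f\geq2\ip f{u_t}-q(u_t)=\ip{G_\Omega^\lambda f}f-q(u_t-u).
\]
Apply \eqref{eq:dilation} and \eqref{eq:energy}, and then exchange the two domains. This bounds the quadratic form of the self-adjoint operator $G_\Omega^\lambda-G_{\Omega'}^\lambda$ and proves \eqref{eq:lip}.

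3. Define $\mathcal C_\Omega:L^2(\R^d)\to L^2(\Omega_0)$ by $\mathcal C_\Omega v=v\circ\D[\Omega]$. Polar coordinates show that $\norm{\mathcal C_\Omega}\leq r^{-d/2}$ and $f_\Omega=\mathcal C_\Omega^*(b_\Omega^d\,\mathcal C_\Omega f_\Omega)$, where $b_\Omega$ is evaluated at $x/|x|$. Differentiating along the segment from $b_\Omega$ to $b_{\Omega'}$ gives, first for smooth $v$ and then by density,
\begin{equation}\label{eq:pullback}
\norm{(\mathcal C_\Omega-\mathcal C_{\Omega'})v}\leq r^{-d/2}d_U(\Omega,\Omega')\norm{\nabla v},\qquad v\in H^1(\R^d).
\end{equation}
The pulled-back solution operator is $\mathcal C_\Omega G_\Omega\mathcal C_\Omega^*b_\Omega^d$. With primes referring to $\Omega'$,
\[
\mathcal CG\mathcal C^*-\mathcal C'G'(\mathcal C')^*=(\mathcal C-\mathcal C')G\mathcal C^*+\mathcal C'(G-G')\mathcal C^*+\mathcal C'\big((\mathcal C-\mathcal C')G'\big)^*.
\]
Each term has norm at most $Cd_U(\Omega,\Omega')$, and so does multiplication by $b_\Omega^d-b_{\Omega'}^d$. The pulled-back solution operator is thus uniformly bounded and Lipschitz in $\Omega$, which proves \eqref{eq:lipX}.

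4. Both $u_t$ and $\nabla u_t$ vanish a.e.\ on $A_t=\R^d\setminus(1+t)^{-1}\Omega$, and outward dilations map $A_t$ into itself. Hence \eqref{eq:dilation} and \eqref{eq:ray} give
\[
\norm{\nabla u}_{L^2(A_t)}^2\leq2Rt\,\norm f\,\norm{\nabla u},\qquad\norm u_{L^2(A_t)}\leq Rt\norm{\nabla u}_{L^2(A_t)}.
\]
For $\Omega\in U^s$, the bi-Lipschitz property of $\D[\Omega]$ gives $\Lambda_\delta(\Omega)\subset A_{C\delta}$ when $\delta\leq c$. This proves Lemma \ref{lem:layer} for such $\delta$. For $\delta>c$ it follows from \eqref{eq:energy} and the Poincar\'e inequality. \qed

\section{Proof of Lemma \ref{lem:av}}\label{app:av}

By \eqref{eq:lip}, we may assume that $s>1$ and that $h$ is small. It suffices to bound $\ip{(G_\Omega-G_{\Omega'})f}f$ for $f\in C_c^\infty(\R^d)$ with $\norm f=1$. The domains in $U^s$ are uniformly of class $C^{1,\sigma}$. On such domains, the solution of \eqref{eq:poisson} with a bounded source is $C^1$ up to the boundary \cite[Theorem 8.34]{GT}. We use this fact only qualitatively.

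In steps 1 and 2, $\Omega$ is any domain in $U^s$, $u=G_\Omega f$, and $\nu$ is the outer normal. We run Campanato's iteration, integrated over the boundary.

1. For $x\in\partial\Omega$, write $\Omega_\delta(x)=\Omega\cap(x+B_\delta)$ and
\begin{align*}
\omega(x,\delta)&=\delta^{-d/2}\min_{\alpha\in\R}\norm{\nabla u-\alpha\nu(x)}_{L^2(\Omega_\delta(x))},\\
A(x,\delta)&=\delta^{-d/2}\big(\delta^\sigma\norm{\nabla u}_{L^2(\Omega_\delta(x))}+\delta\norm f_{L^2(\Omega_\delta(x))}\big).
\end{align*}
We claim that, for a uniform $\delta_0>0$, all $\delta\leq\delta_0$ and $0<\vartheta\leq1/8$,
\begin{equation}\label{eq:campanato}
\omega(x,\vartheta\delta)\leq C\vartheta\,\omega(x,\delta)+C\vartheta^{-d/2}A(x,\delta).
\end{equation}
Choose coordinates with $x=0$ in which $\Omega$ is locally $\{y_d>g(y')\}$, with $g(0)=0$ and $|\nabla g(y')|\leq C|y'|^\sigma\leq1/2$. Let $\Theta(y)=(y',y_d+g(y'))$. On the half ball $B^+_{\delta/2}$, the function $\hat u=u\circ\Theta$ solves $-\dv(\mathbf A\nabla\hat u)=f\circ\Theta$, where $|\mathbf A-I|+|D\Theta-I|\leq C\delta^\sigma$. Let $v$ be harmonic with $v-\hat u\in H_0^1(B^+_{\delta/2})$. Testing with $v-\hat u$ and using the Poincar\'e inequality gives
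\begin{equation}\label{eq:replacement}
\norm{\nabla v-(\nabla u)\circ\Theta}_{L^2(B^+_{\delta/2})}\leq C\delta^{d/2}A(x,\delta).
\end{equation}
For every $\alpha$, the function $v-\alpha y_d$ extends harmonically by odd reflection. Thus $\nabla v(0)$ is parallel to $\nu(x)$, and interior estimates give
\[
|\nabla v(y)-\nabla v(0)|\leq C\vartheta\big(\omega(x,\delta)+A(x,\delta)\big),\qquad|y|\leq2\vartheta\delta.
\]
Since $\Omega_{\vartheta\delta}(x)\subset\Theta(B^+_{2\vartheta\delta})$, this and \eqref{eq:replacement} prove \eqref{eq:campanato}.

2. By Fubini's theorem, Lemma \ref{lem:layer} and $\sigma\leq1/2$,
\[
\norm{A(\cdot,\delta)}_{L^2(\partial\Omega)}\leq C\delta^{-1/2}\big(\delta^\sigma\norm{\nabla u}_{L^2(\Lambda_\delta(\Omega))}+\delta\big)\leq C\delta^\sigma.
\]
Fix $\vartheta$ with $C\vartheta\leq\vartheta^\sigma/2$ in \eqref{eq:campanato}. Taking $L^2(\partial\Omega)$ norms and iterating from $\delta\in[\vartheta\delta_0,\delta_0]$, we get $\norm{\omega(\cdot,\delta)}_{L^2(\partial\Omega)}\leq C\delta^\sigma$ for all $\delta\leq\delta_0$.

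The minimizer $\alpha(x,\delta)$ satisfies $|\alpha(x,\delta/2)-\alpha(x,\delta)|\leq C\omega(x,\delta)$, and $\alpha(x,\delta)\nu(x)\to\nabla u(x)$ as $\delta\to0$. Summing over dyadic radii gives
\[
\norm{\nabla u-\alpha(\cdot,\delta)\nu}_{L^2(\partial\Omega)}\leq C\delta^\sigma.
\]
The choice $\delta=\delta_0$ shows that $\norm{\nabla u}_{L^2(\partial\Omega)}\leq C$.

Let $v_i$ be the mean of $\nabla u$ over $\Omega_h(b_\Omega(e_i)e_i)$. For $\delta=Ch$ and $x\in\D[\Omega](S_i)$, this set lies in $\Omega_\delta(x)$ and has measure at least $c\delta^d$. Hence $|v_i-\alpha(x,\delta)\nu(x)|\leq C\omega(x,\delta)$. Therefore $e\mapsto\nabla u(b_\Omega(e)e)$ is within $Ch^\sigma$ in $L^2(S)$ of a cellwise constant function. By the Cauchy--Schwarz inequality and the Lipschitz continuity of $b_\Omega$, the density
\[
\mu_\Omega(e)=b_\Omega(e)^{d-1}|\nabla u(b_\Omega(e)e)|^2
\]
is within $Ch^\sigma$ in $L^1(S)$ of a cellwise constant function.

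3. Let $\beta=b_{\Omega'}-b_\Omega$, and let $\Omega^t\in U^s$ have radius $b_\Omega+t\beta$, $0\leq t\leq1$. Hadamard's formula reads
\begin{equation}\label{eq:hadamard}
\frac d{dt}\ip{G_{\Omega^t}f}f=\int_S\beta\,\mu_{\Omega^t}.
\end{equation}
We verify it at the present regularity. Take a radially directed field $Z\in C_c^1$ equal to $\beta(x/|x|)x/|x|$ for $r\leq|x|\leq R$, and let $u=G_{\Omega^t}f$. Pull back the variational principle on $\Omega^{t+t'}$ by $I+t'Z$ and differentiate at $t'=0$. The result is
\[
\int_{\Omega^t}\big(2u\dv(fZ)+2\nabla u\cdot DZ\,\nabla u-|\nabla u|^2\dv Z\big).
\]
The integrand is the divergence of $2ufZ+2(Z\cdot\nabla u)\nabla u-|\nabla u|^2Z$, a field continuous up to the boundary. The integral thus equals $\int_{\partial\Omega^t}|\nabla u|^2Z\cdot\nu$, which is the right side of \eqref{eq:hadamard}.

Since $\beta$ has mean zero on each cell, step 2 bounds \eqref{eq:hadamard} in absolute value by $Ch^\sigma\sup|\beta|$. Integration in $t$ completes the proof. \qed

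\section{Proof of Lemma \ref{lem:ms}}\label{app:ms}

1. \emph{Continuity.} Let $W_\xi$ be multiplication by $\exp(\mathrm i\xi\cdot x)$, and write $\chi(x)=\int\exp(\mathrm i\xi\cdot x)\hat\chi(\xi)\,d\xi$. For a bounded operator $A$, put
\[
\mathcal T_jA=\int W_{\xi/w_j}AW_{-\xi/w_j}\,\hat\chi(\xi)\,d\xi.
\]
Then $\norm{\mathcal T_jA}\leq C\norm A$, and the feature \eqref{eq:features} equals $\ip{(\mathcal T_jG_\Omega^{\lambda_j})1_{\D^*(Q')}}{1_{\D^*(Q)}}$. The indicator functions depend continuously on $b^*$ in $L^2$, by dominated convergence. Together with \eqref{eq:lip}, this proves continuity.

From now on, $\Omega$ and $\Omega'$ have the same code. In particular they share $\D^*$, and $a:=d_U(\Omega,\Omega')\leq2L'h$. Write $G_j=G_\Omega^{\lambda_j}$, $G_j'=G_{\Omega'}^{\lambda_j}$ and $E_j=G_j-G_j'$. By \eqref{eq:lip},
\begin{equation}\label{eq:apriori}
\norm{E_j}\leq C\,2^jha.
\end{equation}
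We will improve the factor $2^j$ to $2^{j/2}$.

2. \emph{The effect of the cut-off.} Fix $\xi\in\R^d$, let $Y$ be multiplication by $\xi\cdot x$, and put $\partial_\xi=\xi\cdot\nabla$. We may regard the operators as acting on $L^2(V)$, where $Y$ is bounded. The product rule gives $[Y,G_j]=-2G_j\partial_\xi G_j$, and likewise for $G_j'$. Hence
\[
[Y,E_j]=-2\big(E_j\partial_\xi G_j+G_j'\partial_\xi E_j\big).
\]
By \eqref{eq:energy}, $\norm{\partial_\xi G_j}\leq|\xi|\ell_j$. By duality, $\norm{G_j'\partial_\xi v}\leq|\xi|\ell_j\norm v$ for $v\in H^1(\R^d)$. Thus $\norm{[Y,E_j]}\leq4|\xi|\ell_j\norm{E_j}$. Differentiating $W_{t\xi}E_jW_{-t\xi}$ in $t$ gives the same bound for $\norm{W_\xi E_jW_{-\xi}-E_j}$. Since $\int\hat\chi=1$, we conclude that
\begin{equation}\label{eq:band}
\norm{E_j-\mathcal T_jE_j}\leq C\frac{\ell_j}{w_j}\norm{E_j}=C\,2^{-\eta j}\norm{E_j}.
\end{equation}

3. \emph{Use of the code.} Put $\norm F_j=\norm F+\ell_j\norm{\nabla F}$. We claim that
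\begin{equation}\label{eq:gain}
|\ip{E_jF}{F'}|\leq C\,2^{-\eta j}\norm{E_j}\,\norm F_j\,\norm{F'}_j
\end{equation}
for all $F,F'\in H^1(\R^d)$ vanishing a.e.\ outside $\Lambda_{C_0\ell_j}(\Omega)\cup\Lambda_{C_0\ell_j}(\Omega')$.

Let $P$ be the orthogonal projection onto functions constant on each set $\D^*(Q)$, where $Q$ runs over the grid of side $\rho_j$. Since $\D^*$ is bi-Lipschitz, the Poincar\'e inequality gives
\[
\norm{F-PF}\leq C\rho_j\norm{\nabla F}\leq C\,2^{-\eta j}\norm F_j,
\]
and similarly for $F'$. By the choice of $C_1$, only cubes with $\dist(Q,S)\leq C_1\ell_j$ contribute to $PF$ and $PF'$. If a pair of these cubes lies in $\mathcal I_j$, the corresponding entry of $\mathcal T_jE_j$ vanishes because the codes agree. Otherwise their images are more than $w_j$ apart, and the entry vanishes because of the cut-off. Therefore $\ip{(\mathcal T_jE_j)PF}{PF'}=0$. Together with \eqref{eq:band} and $\norm{\mathcal T_jE_j}\leq C\norm{E_j}$, this proves \eqref{eq:gain}.

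4. \emph{Transfer to a finer scale.} Let $0\leq j\leq i\leq J$ and $\kappa=\lambda_j-\lambda_i\in[0,\ell_j^{-2}]$. The resolvent identity gives
\begin{equation}\label{eq:resolvent}
E_i=(I+\kappa G_i')\,E_j\,(I+\kappa G_i).
\end{equation}
Choose a smooth $\zeta$ with $0\leq\zeta\leq1$, $|\nabla\zeta|\leq C\ell_j^{-1}$ and $|D^2\zeta|\leq C\ell_j^{-2}$. We take $\zeta=0$ where the distance to $\R^d\setminus(\Omega\cap\Omega')$ is at most $\ell_j$, and $\zeta=1$ where it exceeds $3\ell_j$. Since $a\leq2L'h$, we have $\Omega\cap\{\zeta\neq1\}\subset\Lambda_{C_0\ell_j}(\Omega)$, and similarly for $\Omega'$.

Given $f\in L^2$, let $u=G_if$ and
\begin{equation}\label{eq:F}
F=f+\kappa u-(-\Delta+\lambda_j)(\zeta u)=(1-\zeta)(f+\kappa u)+2\nabla\zeta\cdot\nabla u+u\Delta\zeta.
\end{equation}
Define $F'$ in the same way from $g\in L^2$ and $G_i'g$. The function $\zeta u$ lies in $H^2$ and has compact support in $\Omega\cap\Omega'$. Hence $E_j(-\Delta+\lambda_j)(\zeta u)=\zeta u-\zeta u=0$. The same holds for $\zeta G_i'g$, so \eqref{eq:resolvent} yields
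\begin{equation}\label{eq:transfer}
\ip{E_if}g=\ip{E_jF}{F'}.
\end{equation}

Suppose that $\norm f\leq1$ and $\norm{\nabla u}\leq K\ell_j$ with $K\geq1$. With $\Lambda=\Lambda_{(C_0+1)\ell_j}(\Omega)$, Lemma \ref{lem:layer} gives
\[
\ell_j^{-2}\norm u_{L^2(\Lambda)}+\ell_j^{-1}\norm{\nabla u}_{L^2(\Lambda)}\leq CK^{1/2},
\]
and therefore
\begin{equation}\label{eq:F0}
\norm F\leq CK^{1/2}.
\end{equation}
Interior $H^2$ estimates on balls of radius comparable to $\ell_j$, together with \eqref{eq:energy}, also give
\[
\norm{D^2u}_{L^2(\operatorname{supp}\nabla\zeta)}\leq C\big(\norm{\Delta u}_{L^2(\Omega)}+\ell_j^{-1}\norm{\nabla u}_{L^2(\Lambda)}\big)\leq CK^{1/2}.
\]
Suppose in addition that $f\in H_0^1(\Omega)$ and $\ell_j\norm{\nabla f}\leq1$. Then $F\in H^1(\R^d)$ vanishes a.e.\ outside $\Lambda_{C_0\ell_j}(\Omega)$, and differentiating \eqref{eq:F} gives
\begin{equation}\label{eq:F1}
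\norm F_j\leq CK^{1/2}.
\end{equation}
The corresponding statements hold for $F'$.

5. \emph{Summation over scales.} Fix $i$, and let $\norm f,\norm g\leq1$. For $0\leq j\leq i$, let $f_j$ be the projection of $f$ onto the Dirichlet eigenfunctions of $\Omega$ with eigenvalue at most $\lambda_j$. Define $g_j$ in the same way using $\Omega'$, and put $f_{-1}=f$, $g_{-1}=g$. Then
\[
\ip{E_if}g=\sum_{j=-1}^{i-1}\Big(\ip{E_i(f_j-f_{j+1})}{g_j}+\ip{E_if_{j+1}}{g_j-g_{j+1}}\Big)+\ip{E_if_i}{g_i}.
\]
The difference $f_j-f_{j+1}$ is orthogonal to the eigenfunctions with eigenvalue at most $\lambda_{j+1}$, so
\[
\norm{\nabla G_i(f_j-f_{j+1})}\leq\ell_{j+1}.
\]
For any $v$ with $\norm v\leq1$, \eqref{eq:energy} gives $\norm{\nabla G_iv}\leq\ell_i$. The same two bounds hold on $\Omega'$.

Consider a term with $0\leq j<i$, and transfer it to level $j$ by \eqref{eq:transfer}. Both arguments involve only eigenvalues at most $\lambda_j$, so \eqref{eq:F1} applies. It does so with $K=2$ for the difference and $K=2^{i-j}$ for the other argument. By \eqref{eq:gain}, the term is at most $C\,2^{-\eta j}2^{(i-j)/2}\norm{E_j}$ in absolute value. The last term obeys this bound with $j=i$, taking $K=1$ for both arguments. We transfer the two terms with $j=-1$ to level $0$ and use \eqref{eq:F0} with $K=1$ and $K=2^i$. Altogether,
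\[
\norm{E_i}\leq C\,2^{i/2}\norm{E_0}+C\sum_{j=0}^i2^{-\eta j}\,2^{(i-j)/2}\norm{E_j}.
\]

Put $E^*=\max_{0\leq i\leq J}2^{-i/2}\norm{E_i}$. Choose $j_0$, independent of $J$, with $C\sum_{j>j_0}2^{-\eta j}\leq1/2$. Using \eqref{eq:apriori} for $j\leq j_0$, we obtain $E^*\leq C'ha+E^*/2$. Hence
\[
\norm{E_J}\leq2^{J/2}E^*\leq Ch^{1/2}a.
\]
Finally, $\lambda_J=1$, so the resolvent identity gives $G_\Omega-G_{\Omega'}=(I+G_{\Omega'})E_J(I+G_\Omega)$. The outer factors are uniformly bounded, and the lemma follows. \qed

\section{Proof of the lower bounds in Theorem \ref{thm:main}}\label{app:lower}

Two inputs with the same code receive the same output. The error is therefore at least half the distance between their targets, measured for D2E on a common subset of the two domains. We construct such pairs with a known consequence of the Borsuk--Ulam theorem, cf.\ \cite{Mat}.

\begin{lemma}\label{lem:bu}
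Let $\Phi:[-1,1]^{2l}\to\R^l$ be continuous and odd. Then $\Phi(t)=0$ for some $t$ with at least $l$ coordinates in $\{-1,1\}$.
\end{lemma}
\begin{proof}
The points with at least $l$ such coordinates form the $l$-skeleton $\Sigma$ of the cube. It is symmetric, and it is $(l-1)$-connected because the cube is contractible. An odd mapping $\mathbb S^{i-1}\to\Sigma$ with $i\leq l$ therefore extends to the upper hemisphere of $\mathbb S^i$, and by oddness to all of $\mathbb S^i$. By induction there is a continuous odd mapping $\mathbb S^l\to\Sigma$. Its composition with $\Phi$ has a zero by the Borsuk--Ulam theorem.
\end{proof}

1. \emph{The source.} Fix a radial $\psi\in C_c^\infty(B_1)$ with $0\leq\psi\leq1$ and $\psi=1$ on $B_{1/2}$. Take $2m$ disjoint balls in $\Omega_0$ with centres $x_i$ and radius $\rho\asymp m^{-1/d}$. For $t\in[-1,1]^{2m}$, let
\[
v_t=c\rho^{k+2}\sum_it_i\,\psi((\cdot-x_i)/\rho),
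\]
with $c$ so small that $f_t=-\Delta v_t\in\mathcal F^k$. Lemma \ref{lem:bu} gives $t$ with $\phi^2(f_t)=\phi^2(-f_t)$ and $\norm{v_t}\geq c\rho^{k+2}$. Taking $\Omega=\Omega_0$ proves the bound $cm^{-(k+2)/d}$ in all six cases.

2. \emph{A family of domains.} From now on $f\equiv1$. By monotonicity we may assume that $n$ is large. Let $n_0$ be the dimension of the space of spherical harmonics of degree at most two, and let $N=2(n+n_0)$. Fix $M\geq16$, depending only on $d$, as specified in step 6. For $h=cM^{-1}N^{-1/(d-1)}$, choose $e_1,\dots,e_N\in S$ so that the $2N$ points $\pm e_i$ are $Mh$-separated. Choose $e_i'\in S$ with $|e_i-e_i'|=3h$, and define on $S$
\[
q_i(e)=\psi\Big(\frac{e-e_i}h\Big)+\psi\Big(\frac{e+e_i}h\Big),\qquad p_i(e)=\psi\Big(\frac{e-e_i'}h\Big)+\psi\Big(\frac{e+e_i'}h\Big).
\]
These functions are even and nonnegative, and their supports are disjoint. Let $\mathcal Z$ be the set of their linear combinations with coefficients in $[-1,1]$.

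Put $a=\epsilon h^s\leq\epsilon h$, and let $\Omega[z]$ have radius $1+az$. Since $\norm z_{C^s}\leq Ch^{-s}$, we have $\Omega[z]\in U^s$ for all $z\in\mathcal Z$ when $\epsilon$ is small. All these domains contain $B_{1-a}$. The constants below do not depend on $\epsilon$ or $h$, and $\epsilon$ is fixed sufficiently small at the end.

Write $u_z=G_{\Omega[z]}1$ and $\tau(x)=(1-|x|^2)/(2d)$. In $\Omega[z]$ we have $u_z=\tau+w_z$, where $w_z$ is harmonic and
\begin{equation}\label{eq:bdry}
w_z\big((1+az(e))e\big)=\frac ad\Big(z(e)+\frac a2z(e)^2\Big).
\end{equation}
Let $Hz$ be the harmonic extension of $z$ to $B_1$. The Poisson integral is bounded on $C^{1/2}$, so
\begin{equation}\label{eq:holder}
|Hz(x)-Hz(x')|\leq C(|x-x'|/h)^{1/2},\qquad x,x'\in\overline{B_1}.
\end{equation}
Comparing boundary values and applying the maximum principle, we get
\begin{equation}\label{eq:first}
\Big|w_z(x)-\frac adHz\Big(\frac x{1+a}\Big)\Big|\leq Ca\epsilon^{1/2},\qquad x\in\Omega[z].
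\end{equation}

3. \emph{Sampling encoders, D2E.} At least $N/2$ of the $q_i$ vanish at all $n$ sampling points. Let $z$ be their sum, so that $\Omega[z]$ and $\Omega[0]$ have the same code. Since $z\geq0$ and $\int_Sz\geq c$, we have $Hz\geq c$ on $B_{1/2}$. By \eqref{eq:first}, $u_z-u_0\geq ca$ there. The error is at least $ca=c\epsilon h^s$.

4. \emph{Continuous encoders, D2E.} Given $\phi^1$, apply Lemma \ref{lem:bu} to obtain $z=\sum_it_iq_i$ such that
\begin{equation}\label{eq:z}
\phi^1(\Omega[z])=\phi^1(\Omega[-z]),
\end{equation}
$z$ is orthogonal to the spherical harmonics of degree at most two, and $|t_i|=1$ for at least $N/2$ indices. We keep this $z$ in steps 5 and 6.

By \eqref{eq:holder}, there is $0<c_1<1$ such that $|Hz(x)|\geq1/2$ whenever $x\in B_1$, $|x-e_i|\leq c_1h$ and $|t_i|=1$. For $\epsilon\leq c_1/10$, it follows that $|Hz(x/(1+a))|\geq1/2$ on a subset of $B_{1-a}$ of measure at least $cNh^d\geq ch$. By \eqref{eq:first},
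\[
\norm{u_z-u_{-z}}_{L^2(B_{1-a})}\geq cah^{1/2}=c\epsilon h^{s+1/2}.
\]

5. \emph{Continuous encoders, D2D.} By \eqref{eq:holder} and \eqref{eq:first}, uniformly for $x\in B_1$,
\[
u_{\pm z}\big(\D[\Omega[\pm z]](x)\big)=\tau(x)\pm\frac ad\big(Hz(x)-|x|^2z(x/|x|)\big)+O(a\epsilon^{1/2}).
\]
Expand $z=\sum_{l\geq3}z_l$ in spherical harmonics. The squared $L^2(B_1)$ norm of $Hz(x)-|x|^2z(x/|x|)$ is
\[
\sum_{l\geq3}\norm{z_l}_{L^2(S)}^2\int_0^1(t^l-t^2)^2t^{d-1}\,dt\geq c\norm z_{L^2(S)}^2\geq c.
\]
The two pulled-back solutions are thus at distance at least $ca=c\epsilon h^s$. This covers all three D2D cases.

6. \emph{Additive encoders, D2E.} In view of step 4, it remains to prove a lower bound of order $h^{2s-1}$. Let $y=\sum_i\varsigma_ip_i$ with signs $\varsigma_i=\pm1$. Since $y$ and $z$ have disjoint supports, the pairs $(y,z)$ and $(y+z,0)$ have the same pointwise maximum and the same pointwise minimum, and both belong to $\mathcal Z$. Additivity gives
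\[
\phi^1(\Omega[y+z])+\phi^1(\Omega[0])=\phi^1(\Omega[y])+\phi^1(\Omega[z]).
\]
The same holds with $-z$ in place of $z$. By \eqref{eq:z}, the domains $\Omega[y+z]$ and $\Omega[y-z]$ have the same code for every choice of signs.

We choose the signs so that $y$ and $z$ interact strongly. Let $\mathcal E(v,v')=\int_{B_1}\nabla Hv\cdot\nabla Hv'$. Green's formula and differentiation of the Poisson kernel give
\[
\mathcal E(p_i,q_j)=-\frac2{|S|}\int_S\int_S\frac{p_i(e)\,q_j(e')}{|e-e'|^d}\,de\,de'.
\]
Hence, with $c_2,C_2>0$ depending only on $d$,
\[
|\mathcal E(p_j,q_j)|\geq c_2h^{d-2},\qquad\sum_{i\neq j}|\mathcal E(p_i,q_j)|\leq C_2M^{-d}h^{d-2}.
\]
The second bound uses that at most $C2^{l(d-1)}$ of the points $\pm e_i$ lie within $2^lMh$ of $e_j$. Fix $M$ with $C_2M^{-d}\leq c_2/2$, and choose $\varsigma_i$ so that $\varsigma_i\mathcal E(p_i,z)\geq0$. Then
\begin{equation}\label{eq:cross}
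\mathcal E(y,z)=\sum_i|\mathcal E(p_i,z)|\geq\frac{c_2}2h^{d-2}\sum_j|t_j|\geq\frac ch.
\end{equation}

Now let $v\in\mathcal Z$. Since $u_v\in H_0^1(\Omega[v])$ and $w_v$ is harmonic, their gradients are orthogonal. As $\tau=u_v-w_v$,
\[
\int_{\Omega[v]}u_v=\int_{\Omega[v]}|\nabla u_v|^2=\int_{\Omega[v]}|\nabla\tau|^2-\int_{\Omega[v]}|\nabla w_v|^2.
\]
The first integral on the right equals $(d^2(d+2))^{-1}\int_S(1+av)^{d+2}$. The Jacobian matrix of $\D[\Omega[v]]$ is $I+O(\epsilon)$. By \eqref{eq:bdry} and the Dirichlet principle, the second integral therefore equals
\[
(1+O(\epsilon))\,\frac{a^2}{d^2}\,\mathcal E\Big(v+\frac a2v^2,\ v+\frac a2v^2\Big).
\]
Extending $v$ and $v^2$ by a linear cut-off in a layer of width $h$ shows that $\mathcal E(v,v)+\mathcal E(v^2,v^2)\leq C/h$. Thus
\[
\int_{\Omega[v]}u_v=\frac{|S|}{d^2(d+2)}+\frac a{d^2}\int_Sv-\frac{a^2}{d^2}\mathcal E(v,v)+O\Big((\epsilon+h)\frac{a^2}h\Big).
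\]
Apply this to $v=y\pm z$, and use $\int_Sz=0$ and \eqref{eq:cross}. For small $\epsilon$ and $h$,
\[
\int_{\R^d}(u_{y-z}-u_{y+z})=\frac{4a^2}{d^2}\mathcal E(y,z)+O\Big((\epsilon+h)\frac{a^2}h\Big)\geq c\,\frac{a^2}h.
\]
Comparison with the solution on $B_{1+a}$ gives $0\leq u_v\leq Ca$ outside $B_{1-a}$, so this region contributes only $O(a^2)$ to the integral. By the Cauchy--Schwarz inequality,
\[
\norm{u_{y-z}-u_{y+z}}_{L^2(B_{1-a})}\geq c\,\frac{a^2}h=c\epsilon^2h^{2s-1}.
\]

Since $h\asymp n^{-1/(d-1)}$, steps 3--6 give the lower bounds in $n$. Together with step 1, they prove the lower bound in \eqref{eq:main}. \qed

\end{document}
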